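# Exact Exchange Rates Between Concept Encodings in Noisy Random Concept Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept Bottleneck Model (CBM) can predict well even when its concepts are random. Two common defenses against this information leakage are to limit the number of concepts and to coarsen their values, for example to one bit. We determine how the two trade against each other for Gaussian random concepts, unit-norm representations and unrestricted prediction heads. Let B be any encoding of a concept logit that has been perturbed by Gaussian noise, and let A be any encoding whose value is informative about the mean of the logit. We give an explicit number $\gamma^*$, a supremum of ratios of Fisher informations, with the following property. For $\gamma>\gamma^*$, the accuracy of $\gamma k$ A-concepts is at least that of $k$ B-concepts, up to an error that vanishes as $k\to\infty$ *uniformly over the dimension, the data distribution and the number of classes*. For $\gamma<\gamma^*$ this fails on binary tasks. For hard versus soft concepts at noise level $\sigma>0$, we express $\gamma^*$ through a one-dimensional integral. It lies between $\pi/2$ and $\pi\sqrt{1+\sigma^{-2}}$, and it strictly exceeds the rate suggested by replica formulas.

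## 1 Introduction

A CBM [2] predicts a label from a layer of named concepts, the Concept Bottleneck Layer (CBL). Its accuracy is weak evidence that the names are meaningful, because concept values also carry unintended information [3, 4].

Srivastava, Yan and Weng [1, §4.1] made this precise for a CBL with $k$ Gaussian random concepts in dimension $d$. They showed that a linear head reproduces any linear function of the representation, with a squared error bound proportional to $(1-k/d)_+$. They therefore proposed comparing models at an equal Number of Effective Concepts (NEC).

Using a concept count to control leakage raises two challenges.

1. **Challenge #1: Concepts have no common unit.** A concept may be passed on as a logit, a probability, a quantized score or a bit. Hard concepts are a standard remedy for leakage [5], yet random hard concepts also leak [4]. A fair comparison needs to know how many concepts of one kind leak as much as $k$ of another.
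2. **Challenge #2: The backbone and the task are unknown.** A usable conversion must hold for every distribution of representations and labels. Classical asymptotics fix the dimension, and exact high-dimensional theories assume a specific model for the representation.

We address both challenges for random CBLs on unit-norm representations with unrestricted heads. Our contributions are as follows.

1. For **Challenge #1**, we attach two Fisher information curves to each encoding and define an exchange rate $\gamma^*$ from them (Section 3).
2. For **Challenge #2**, we prove that $\gamma^*$ is the exact asymptotic threshold for one encoding to dominate another on all tasks at once (Theorem 4.1). The dominated encoding must include Gaussian noise, and the dominating one must be informative about the mean of its logit.
3. We compute the rate between hard and soft versions of a noisy logit (Section 5). At a fixed noise level, hardening is undone by a constant factor in the number of concepts, whatever the task.

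## 2 Related work

**Concept Bottleneck Model (CBM).** Leakage was documented in [3, 4]. The accuracy lost by discretizing trained concepts is measured in [8], and [7] proposes a decision-level variant of NEC. The analyses of random concepts in [1] and [6] concern linear approximation or separability by real-valued concepts. They do not compare encodings.

**Comparison of experiments.** For a fixed smooth parametric family, Fisher information governs local asymptotic comparisons [9]. Exact large-sample dominance between fixed binary experiments is governed by Rényi divergences [10]. In our problem the dimension, the prior and the label set may all change with $k$. Slawski and Li [11] trade bit depth against measurements for a linear estimator of the signal.

**Inference from random projections.** The closest exact results are the replica formulas [12], proved for independent coordinates by Reeves and Pfister [13] and, for general output channels, by Barbier et al. [14]. Reeves [15] proposed extensions to multilayer models. These formulas give the information about the whole signal up to $o(k)$ nats, which does not determine the accuracy on one label. They also depend on the encoding through only one of our two curves. For arbitrary priors, Jalal et al. [16] give guarantees for signal recovery up to constant factors.

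**Techniques.** We use several existing ideas:

- adding one measurement at a time [13];
- second-moment computations for projected mixtures [17];
- the I-MMSE identity [18] and stochastic localization [19];
- first-order equations for limiting free energies [20];
- improved concentration from small overlaps [23].

## 3 Method

### 3.1 Random CBL with a concept encoding

A *task* is a joint law of a representation $z\in\mathbb R^d$ with $|z|=1$ and a label $y\in\{1,\dots,C\}$. An *encoding* $E$ is a Markov kernel that turns a real logit $u$ into a concept value $c$ in a standard Borel space.

A random CBL draws $w_1,\dots,w_k$ independently from $N(0,I_d)$ and applies $E$ independently to each logit $\langle w_i,z\rangle$. We measure its leakage by the accuracy of the best head, averaged over the weights:
$$\mathrm{Acc}_E(k)=\mathbb E\,\max_{j}\ \mathbb P\big(y=j\mid (w_i,c_i)_{i\le k}\big).$$

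Throughout, $\xi$ is an independent standard normal variable. We use two properties of encodings.

- $E$ is **smooth** if, for some $\sigma>0$, $c$ is a possibly random function of $u+\sigma\xi$.
- $E$ is **informative** if $\mathbb E[u\mid c]$ is not almost surely zero when $u\sim N(0,1)$.

Every nonconstant monotone function of $u$, or of $u+\sigma\xi$, is informative.

### 3.2 Two Fisher information curves

For $|m|\le1$, let $(w,u)$ be centered and jointly Gaussian with $\operatorname{Cov}w=I$, $\operatorname{Var}u=1$ and $\operatorname{Cov}(w,u)=m$. Let $Q_m$ be the law of $(w,c)$. Thus $Q_z$ is the law of one concept given $z$. A point with $|m|<1$ describes a representation of which only the component $m$ is known.

For $q=|m|^2<1$, let $F_E(m)$ be the Fisher information matrix of this family. By rotation invariance, it has one eigenvalue $J_E^{\perp}(q)$ on the directions orthogonal to $m$ and one eigenvalue $J_E^{\parallel}(q)$ along $m$. Neither depends on $d$. Define
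$$\gamma^{\perp}=\sup_{0\le q<1}\frac{J_B^\perp(q)}{J_A^\perp(q)},\qquad 
\gamma^*=\max\Big\{\gamma^\perp,\ \sup_{0\le q<1}\frac{J_B^\parallel(q)}{J_A^\parallel(q)}\Big\}.$$

## 4 Comparing concept encodings through an exchange rate

The largest advantage that $k$ B-concepts can retain over $\gamma k$ A-concepts is
$$\Delta(\gamma)=\limsup_{k\to\infty}\ \sup_{d,\,C,\,\text{task}}\ \big[\mathrm{Acc}_B(k)-\mathrm{Acc}_A(\lceil\gamma k\rceil)\big].$$

**Theorem 4.1.** *Let $A$ be informative and $B$ smooth. Then $\gamma^*<\infty$, and for $\gamma>0$:*

1. *If $\gamma>\gamma^*$, then $\Delta(\gamma)=0$.*
2. *If $\gamma<\gamma^*$, then $\Delta(\gamma)>0$, even when the supremum is restricted to $C=2$.*
3. *If $\gamma<\gamma^\perp$, then $\Delta(\gamma)=1$.*

**Remark 4.2.** The main assertion is part 1. The supremum is inside the limit, so $d$ and $C$ may grow arbitrarily fast, and the accuracy may have sharp jumps as $k$ varies. Nevertheless, two pairs of curves on $[0,1)$ decide the comparison.

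**Remark 4.3.** Informativeness is necessary. If $\mathbb E[u\mid c]=0$, then $J_A^\perp(0)=0$. Against $c=u+\sigma\xi$, the construction for part 3 then gives $\Delta(\gamma)=1$ for every $\gamma$.

The proof is in Appendix A. For part 1, we replace B-concepts by A-concepts gradually, in three steps.

- When the posterior is narrow in every single direction, the average value of a concept is a quadratic form in its Fisher matrix, up to a small *relative* error. The exchange is then favorable.
- Within each cell of a partition of the sphere, narrowness fails at only boundedly many points of the exchange path. A few extra A-concepts step over these points.
- The cell of a suitable partition can be read from the A-concepts, so the partition can be discarded.

## 5 Case study: hard and soft concepts

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\chi(x)=\varphi(x)^2/(\Phi(x)\Phi(-x))$.

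**Corollary 5.1.** *Fix $\sigma>0$. Let $B$ be the soft encoding $u+\sigma\xi$ and $A$ the hard encoding $\operatorname{sign}(u+\sigma\xi)$. Then*
$$\gamma^*=\frac{\sigma^2(\sigma^2+2)}{(1+\sigma^2)^2\ \mathbb E[\xi^2\chi(\xi/\sigma)]},\qquad \gamma^\perp=\frac1{\mathbb E\,\chi(\xi/\sigma)},$$
*and $\pi/2<\gamma^\perp<\gamma^*\le\pi\sqrt{1+\sigma^{-2}}$.*

The proof is in Appendix B. We draw two conclusions.

1. **Hardening buys only a constant factor.** On every task, $(\gamma^*+\varepsilon)k$ random bits asymptotically leak at least as much as $k$ random soft concepts.
2. **Total information gives the wrong rate.** The formula of [14] depends on the encoding only through the integral of $J^\perp$, which suggests the rate $\gamma^\perp$. The true rate is strictly larger. At $\sigma=1$ we have $\gamma^\perp<2.23$ and $\gamma^*>2.67$.

## 6 Conclusion, Potential Limitations and Future work

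We determined the exact asymptotic rate at which an informative encoding can replace a smooth one in a Gaussian random CBL, uniformly over unit-norm tasks. This lets concept counts be compared across encodings.

The result concerns optimal heads at the population level. It does not cover sparse linear heads, trained concepts, or a noiseless dominated encoding. The proof uses compactness and gives no convergence rate, and it leaves the case $\gamma=\gamma^*$ open.

# Appendix

## A Proof of Theorem 4.1

**Setting.** We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. The constants $K<\infty$ and $\kappa>0$ may change between lines, and never depend on $k$, $d$, $C$ or the task. For a smooth encoding, put $T=1+\sigma^2$ and let $P_m$ be the Gaussian law of $(w,u+\sigma\xi)$. Then $Q_m$ is the image of $P_m$ under a fixed kernel.

**Lemma A.1.**

(a) *For a smooth encoding, $\mathbb E_{Q_m}(dQ_m/dQ_{m'})^\kappa\le K$ whenever $|m|,|m'|\le1$.*

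(b) *For a smooth encoding, $F$ extends continuously to $|m|\le1$, and $\Psi(|m|^2):=\mathrm{KL}(Q_m\|Q_0)$ satisfies $\Psi'=J^\perp/2$.*

(c) *For an informative encoding $A$, there are $\kappa_A>0$ and a function $|\psi|\le1$ with $\mathbb E_{Q_m}[w\psi(c)]=\kappa_Am$. Moreover $F_A\succeq\kappa_A^2I$.*

*Proof.* (a) The covariances of $P_m$ and $P_{m'}$ have eigenvalues bounded above and away from zero. They differ only on a subspace of dimension at most three. This gives the bound for $P$, and data processing gives it for $Q$.

(b) The ratio $dQ_{m+v}/dQ_m$ is the conditional expectation of $dP_{m+v}/dP_m$ given $(w,c)$. Hence the directional derivatives of $\log(dQ_m/dQ_0)$ are polynomials in conditional expectations of Gaussian polynomials. Each of their moments is bounded under $Q_m$, and also under every $Q_{m'}$ by (a) and Hölder's inequality. This gives continuity of $F$ and
$$\mathrm{KL}(Q_{m+v}\|Q_m)=\tfrac12v^\top F(m)v+O(|v|^3).$$
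If $v\perp m$, then $(\langle w,m\rangle,c)$ has the same law under both measures. The left side then equals $\Psi(|m|^2+|v|^2)-\Psi(|m|^2)$.

(c) Take $\psi=\operatorname{sign}\mathbb E[u\mid c]$ and use $\mathbb E[w\mid u]=mu$. Differentiating in a unit direction $v$ and applying Cauchy–Schwarz gives $\kappa_A^2\le v^\top F_Av$. ∎

In particular, $\gamma^*<\infty$.

### A.1 Case (I): $\gamma<\gamma^*$

Fix $m,v_1,\dots,v_C\in\mathbb R^n$ with $|m|<1$. Let $y$ be uniform, and set
$$m_y=m+v_y/\sqrt k,\qquad z=\big(m_y,\ \sqrt{1-|m_y|^2}\,\zeta\big),$$
where $\zeta$ is uniform on the unit sphere of $\mathbb R^{d-n}$.

Let $W'$ be the matrix of the last $d-n$ coordinates of the weights. For fixed $k$ and $d\to\infty$ we have $W'W'^\top/d\to I$. Hence the law of $W'\zeta$ given $W'$ tends to the standard Gaussian law in total variation. So for $d=d(k)$ large, the experiment is within $1/k$ of independent samples from $Q_{m_y}$ together with an independent $W'$.

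The family $Q_m$ is the image of a smooth Gaussian family, so it is differentiable in quadratic mean. By local asymptotic normality [9, Theorem 7.2], the likelihood ratios converge to those of a Gaussian shift with parameter $v_y$. Its precision is $F_B(m)$ for $B$ and $\gamma F_A(m)$ for $A$. There are finitely many labels, so the Bayes accuracies converge too.

For part 2, choose $m,v$ with $\gamma v^\top F_Av<v^\top F_Bv$, and take $v_y=\pm v$. The limiting accuracies satisfy $\Phi(\sqrt{\gamma v^\top F_Av})<\Phi(\sqrt{v^\top F_Bv})$.

For part 3, choose $m$ and $J$ with $\gamma J_A^\perp(|m|^2)<J<J_B^\perp(|m|^2)$. Take the $v_y$ orthogonal to each other and to $m$, with $|v_y|^2=2\log C/J$. The maximum of $C$ standard normals is $(1+o(1))\sqrt{2\log C}$. So as $C\to\infty$, the limiting accuracies tend to $0$ for $A$ and $1$ for $B$. ∎

### A.2 Case (II): $\gamma>\gamma^*$. Reductions

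Constant labels show that $\Delta\ge0$. Fix any sequence of tasks with $k\to\infty$. We must prove $\mathrm{Acc}_B(k)\le\mathrm{Acc}_A(\lceil\gamma k\rceil)+o(1)$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is $o(k^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Smoothing $A$.** For $\varrho<1$, replace each weight $w$ by $\varrho w+\sqrt{1-\varrho^2}\,w'$, where $w'$ is a fresh standard Gaussian vector. This simulates the smooth informative encoding that applies $A$ to $\varrho u+\sqrt{1-\varrho^2}\,\xi$. Its Fisher matrix is $\varrho^2F_A(\varrho m)$. By Lemma A.1(b,c), uniformly in $m$ as $\varrho\to1$,
$$F_B(m)\preceq F_B(\varrho m)+o(1)I\preceq(\gamma^*+o(1))\,\varrho^2F_A(\varrho m).$$
So we may assume that both encodings are smooth. Decreasing one noise parameter, we may use the same $\sigma$ for both. Fix $\gamma^*<\gamma_0<\gamma_1<\gamma_2<\gamma$.

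**Utilities.** Let $e_y$ be the indicator vector of the label. For an observation $\mathcal O$, put $p=\mathbb E[e_y\mid\mathcal O]$ and $\mathrm{Val}(\mathcal O)=\mathbb E\,U(p)$. We use two utilities:
$$U(p)=|p|^2\qquad\text{and}\qquad U_\epsilon(p)=\Big(\epsilon^n+\sum_jp_j^n\Big)^{1/n}+\epsilon|p|^2,$$
where $\epsilon>0$ is fixed and $n\ge\max(4,1/\epsilon)$ is even. Constants may depend on $\epsilon$.

On the simplex, $\max_jp_j\le U_\epsilon\le\max_jp_j+3\epsilon$. Both utilities have Hessian at least $\kappa I$. Their derivatives of order at most three are bounded as multilinear forms, uniformly in $C$.

By convexity, $\mathrm{Val}$ is the supremum of $\mathbb E[U(\hat p)+\langle\nabla U(\hat p),e_y-\hat p\rangle]$ over rules $\hat p(\mathcal O)$. It therefore increases with the observation, and is Lipschitz in the law of $(y,\mathcal O)$ for total variation.

**An auxiliary observation.** Let $Y_t=tz+\beta_t$, where $\beta$ is a standard Brownian motion. Write $\mathbb E_t$ for conditioning on the path up to time $t$ and on a fixed set of concepts. For bounded $X=X(z,y)$, the filtering equation states that
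$$d\,\mathbb E_tX=\operatorname{Cov}_t(X,z)\,d\tilde\beta_t,\tag{1}$$
where $\tilde\beta$ is a Brownian motion.

For a *position* $x=(x_A,x_B,x_0)\ge0$, let $\mathcal O(x)$ consist of $\lfloor x_Ak\rfloor$ A-concepts, $\lfloor x_Bk\rfloor$ B-concepts, and the path $Y$ up to time $x_0k$.

**Lemma A.2.** *There is $\lambda>0$ such that, for both utilities and all fixed $x_A,x_0\ge0$ and $\varepsilon>0$,*
$$\mathrm{Val}\,\mathcal O(x_A,0,x_0)\le \mathrm{Val}\,\mathcal O(x_A+x_0/\lambda+\varepsilon,0,0)+\mathrm{negl}.$$

*Proof.* Let $L(n,t)$ be the value of $n$ A-concepts and time $t$, extended as a constant to $t<0$. Put $M=\operatorname{Cov}_t(e_y,z)$. By (1), $\partial_tL\le K\,\mathbb E|M|^2$.

If one more concept changes $p$ to $p'$, Lemma A.1(c) gives $\mathbb E_t[(p'-p)\,\psi(c)w^\top]=\kappa_AM$. Cauchy–Schwarz in each row gives $\mathbb E_t|p'-p|^2\ge\kappa_A^2|M|^2$. Strong convexity now yields $L(n+1,t)\ge L(n,t)+\lambda\,\partial_tL(n,t)$ for some $\lambda>0$.

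Let $\mathcal E$ be a standard exponential variable. Integration by parts gives
$$\mathbb E\,L(n+1,t-\lambda\mathcal E)\ge\mathbb E\,(L+\lambda\partial_tL)(n,t-\lambda\mathcal E)=L(n,t).$$
After $(x_0/\lambda+\varepsilon)k-O(1)$ iterations, the remaining time is negative w.o.p. ∎

Define $\operatorname{cost}(x)=x_A+\gamma_1x_B+x_0/\lambda$ and $\mathcal T(\gamma')=\{x\ge0:\operatorname{cost}(x)\le\gamma'\}$.

### A.3 The value of one concept

Fix $|a|\le1$ and write $v=z-a$. Call a law of $(z,y)$ *$(\delta,b)$-thin around $a$* if $0<b\le\delta^2$ and
$$|\langle a,v\rangle|\le\delta\ \text{ a.s.},\qquad \mathbb P(|\langle\omega,v\rangle|>\delta)\le b\quad\text{for every unit vector }\omega .$$

Put $S=T-|a|^2$ and $\alpha=-2\langle a,v\rangle$, so that $\sigma^2+|v|^2=S+\alpha$. Define a linear map $R$ and a feature vector $f$ by
$$Rv=\Big(\frac{v}{\sqrt{S-\sigma^2/2}},\ \frac{8\alpha}{\sigma^2}\Big),\qquad f=\bigoplus_{n\ge1}(Rv)^{\otimes n}.$$
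For small $\delta$, the condition $|\langle a,v\rangle|\le\delta$ alone gives $|Rv|^2\le1-\kappa$, and hence $|f|\le K$. Set
$$M=\operatorname{Cov}(e_y,z),\qquad \Gamma=\operatorname{Cov}(e_y,f),\qquad Z=|\operatorname{Cov}(e_y,f\otimes Rv)|^2 .$$
Since $f=Rv\oplus(f\otimes Rv)$, the quantities $|\Gamma|^2$ and $|M|^2+Z$ agree up to constant factors.

Thinness gives $\mathbb E\langle\omega,v\rangle^2\le5\delta^2$. For an independent copy $f'$ we have $|\langle f,f'\rangle|\le K|\langle Rv,Rv'\rangle|$, so $\mathbb E\langle f,f'\rangle^2\le K\delta^2$. Therefore
$$|\mathbb Ev|^2+\|\operatorname{Cov}z\|_{\rm op}\le K\delta^2,\qquad |\mathbb Ef|^2\le K\delta,\qquad |\Gamma|^2\le\|\operatorname{Cov}f\|_{\rm op}\le K\delta.\tag{2}$$

**Lemma A.3.** *Suppose the law is $(\delta,b)$-thin around $a$, with $\delta$ below a fixed constant. Let $p=\mathbb Ee_y$, and let $G$ be the increase in $\mathrm{Val}$ from one concept with a smooth encoding. Then*

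(a) $\big|I(z;w,c)-\Psi(1)+\Psi(|a|^2)\big|\le K\sqrt\delta$;

(b) $\big|G-\tfrac12\operatorname{tr}\big(U''(p)MF(a)M^\top\big)\big|\le K\big(\delta^\kappa|\Gamma|^2+|\Gamma|\sqrt Z+b^\kappa\big)$.

*Proof.* Let $L_v=dQ_z/dQ_a$. Averaging over $(z,y)$ only, put $D=\mathbb EL_v$ and $N=\mathbb E[(e_y-p)L_v]$. The concept has law $D\,Q_a$, and the new posterior is $p+N/D$. Let $N_1$ be $M$ times the score vector of $Q_m$ at $m=a$. Norms $\|\cdot\|_\tau$ are taken under $Q_a$.

**First, we show that for some fixed $\tau>2$,**
$$\|D-1\|_2\le K\sqrt\delta,\qquad \|N\|_\tau\le K|\Gamma|,\qquad\|N-N_1\|_\tau\le K\sqrt Z.\tag{3}$$
Conditional expectation contracts these norms, so it suffices to treat $c=u+\sigma\xi$.

Under $P_a$, the residual $\zeta=c-\langle w,a\rangle$ is $N(0,S)$ and independent of $w$. Under $P_{a+v}$, the covariance of $(w,\zeta)$ is affine in $v$. The Hermite generating function therefore gives $L_v=\sum_{n\ge0}H_n(v)$, where $H_n(v)$ lies in the Wiener chaos of order $2n$ and is homogeneous of degree $n$ in $v$. Here $H_0=1$, and $H_1(v)$ is the score in direction $v$.

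With $r=\langle v,v'\rangle$, a Gaussian integral gives
$$\mathbb E_{P_a}[L_vL_{v'}]=\frac{S}{\sqrt{(S-r)^2-\alpha\alpha'}} .$$
Thus $\mathbb E_{P_a}[H_n(v)H_n(v')]$ is the part of this function of total degree $n$ in $(r,\alpha\alpha')$.

The function is bounded and analytic on $|r|\le S-\sigma^2/4$, $|\alpha\alpha'|\le\sigma^4/32$. By Cauchy's estimate, for a fixed $\vartheta<1$, each coefficient of degree $n$ is at most $K\vartheta^{2n}$ times the corresponding coefficient of $\langle Rv,Rv'\rangle^n$. Every monomial $r^i(\alpha\alpha')^j$ is a positive semidefinite kernel. Hence, for any bounded vector $X(z,y)$,
$$\|\mathbb E[XH_n(v)]\|_2\le K\vartheta^n\,\big|\mathbb E[X\otimes(Rv)^{\otimes n}]\big|.$$

Hypercontractivity [21] states that $\|\cdot\|_\tau\le(\tau-1)^n\|\cdot\|_2$ on the chaos of order $2n$, also for Hilbert-valued functions. Take $\tau=1+\vartheta^{-1/2}$, with $X=1$ or $X=e_y-p$. Summing over $n$ by Cauchy–Schwarz and using (2) proves (3).

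**Second, we show that for each fixed $j\ge1$ and small enough $\delta$,**
$$\mathbb E_{Q_a}(D+b^\kappa)^{-j}\le K.\tag{4}$$
By Jensen's inequality we may again take $c=u+\sigma\xi$. Put $X=(\zeta-\langle w,v\rangle)/(\sqrt2\sigma)$, and define $h\ge1$ by $h^2=1-\log\mathbb E_ve^{-X^2}$. For fixed $\zeta$, $D$ is proportional to $e^{-h^2}$.

Tilt the law of $v$ by $e^{-X^2}$. Since relative entropy is nonnegative, the tilted mean of $X^2$ is at most $h^2$. Splitting on the event $|\langle\omega,v\rangle|\le\delta$ then gives
$$|\langle\omega,\nabla_wh^2\rangle|\le K(\delta h+be^{h^2}).$$
Let $h_1^2=\frac12\log(1/b)$. Since $\sqrt b\le\delta$, the function $\tilde h=\min(h,h_1)$ is $K\delta$-Lipschitz in $w$.

By Jensen's inequality, $h^2\le1+\mathbb E_vX^2$. Hence $P_a(h>h_1)\le Kb^\kappa$ and $h_0:=\mathbb E_w\tilde h\le K(1+|\zeta|)$. Gaussian concentration gives $\tilde h=h_0+\delta\Xi$, where $\Xi$ is uniformly sub-Gaussian given $\zeta$. Thus
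$$|\tilde h^2-h_0^2|\le\delta(h_0^2+2\Xi^2).$$

Let $\tilde D\ge D$ be $D$ with $h$ replaced by $\tilde h$. The last display gives
$$\mathbb E_w\tilde D^{-j}\le Ke^{2j\delta h_0^2}(\mathbb E_w\tilde D)^{-j}.$$
Moreover, $\mathbb E_wD$ is the average ratio of the $N(0,S+\alpha)$ and $N(0,S)$ densities at $\zeta$, so it is at least $\frac12e^{-K\delta\zeta^2}$. Therefore $\mathbb E_w\tilde D^{-j}\le Ke^{K\delta\zeta^2}$, which is integrable for small $\delta$. Since $D=\tilde D$ when $h\le h_1$, (4) follows after decreasing $\kappa$.

**Finally, we deduce the two claims.** We have $I(z;w,c)=\Psi(1)-\mathrm{KL}(DQ_a\|Q_0)$ and
$$\mathrm{KL}(DQ_a\|Q_0)=\mathrm{KL}(DQ_a\|Q_a)+\Psi(|a|^2)+\mathbb E_{Q_a}\Big[(D-1)\log\frac{dQ_a}{dQ_0}\Big].$$
The first term is at most $\|D-1\|_2^2$. The last is at most $K\|D-1\|_2$ in absolute value, by Lemma A.1(a). This proves (a).

For (b), we have $G=\mathbb E_{Q_a}[D\,\mathcal B(N/D)]$, where $\mathcal B(s)=U(p+s)-U(p)-\langle\nabla U(p),s\rangle$. Let $\Omega$ be the event that $|D-1|$ and $|N|$ are both at most $\delta^{1/4}$. By (2) and (3), $Q_a(\Omega^c)\le K\sqrt\delta$.

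On $\Omega$, the integrand equals $\frac12N^\top U''(p)N+O(\delta^{1/4}|N|^2)$. Since $|N|\le2D$, it always lies between $0$ and $K|N|^2/(D+b^\kappa)+Kb^\kappa$. On $\Omega^c$, apply Hölder's inequality with (3) and (4), choosing $j$ so that $2/\tau+2/j\le1$. This gives
$$G=\tfrac12\mathbb E_{Q_a}[N^\top U''(p)N]+O(\delta^\kappa|\Gamma|^2+b^\kappa).$$
Replacing $N$ by $N_1$ costs at most $K|\Gamma|\sqrt Z$, and $\mathbb E_{Q_a}N_1N_1^\top=MF(a)M^\top$. ∎

### A.4 Information profiles

Let $\iota(x)$ be the information density of $z$ and $\mathcal O(x)$, that is, the logarithm of the conditional likelihood over the marginal likelihood. The *profile* of $z$ is the function $g_z(x)=\mathbb E[\iota(x)\mid z]/k$.

**Lemma A.4.** *On a bounded set of positions, uniformly in $z$, we have $|g_z(x)-g_z(x')|\le K(|x-x'|+1/k)$ and $\operatorname{Var}(\iota(x)\mid z)\le Kk$. For each $\varepsilon>0$, the probability $\mathbb P(|\iota(x)/k-g_z(x)|>\varepsilon\mid z)$ is uniformly negligible.*

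*Proof.* Split the observation into $O(k)$ pieces that are independent given $z$: single concepts, and increments of $Y$ of length at most one. Let $X_i$ be the change in $\iota$ when piece $i$ is added to all the others.

Then $X_i$ is the log ratio of the true density of that piece to a mixture of its possible densities. Conditionally on $z$ and the other pieces, $\mathbb Ee^{-X_i}\le1$. Jensen's inequality with Lemma A.1(a), or the Gaussian moment formula, gives $\mathbb Ee^{\kappa X_i}\le K$.

These bounds control the increments of $g_z$. The Doob martingale differences of $\iota$ are differences of conditional expectations of the $X_i$, so they have bounded conditional exponential moments. Orthogonality and the martingale Bernstein inequality give the other two claims. ∎

Call a sequence of laws *regular on $\mathcal T$ with profile $g$* if $g$ is Lipschitz and $\sup_{x\in\mathcal T}\mathbb P(|\iota(x)/k-g(x)|>\varepsilon)$ is negligible for each $\varepsilon>0$.

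For a regular sequence, Lemma A.4 gives $I(z;\mathcal O(x))/k\to g(x)$. The I-MMSE identity [18] states that $\partial_tI=\frac12\mathbb E|z-\mathbb E_tz|^2$. Hence $g$ is concave in $x_0$, and $V:=2\partial_0g$ takes values in $[0,1]$.

A *fine partition for $\mathcal T$* divides the sphere into at most $k$ cells, on each of which the profiles differ by a uniform $o(1)$ over $\mathcal T$. One is obtained by rounding profiles on a slowly refining net. A cell is *heavy* if its probability is at least $k^{-2}$. The other cells have total probability at most $1/k$.

Conditioning on a heavy cell changes $\iota$ by $\log[\mathbb P(\text{cell})/\mathbb P(\text{cell}\mid\mathcal O)]$. This is at least $-2\log k$, and it exceeds $s$ with conditional probability at most $e^{-s}$. By Lemma A.4 and the Arzelà–Ascoli theorem,
$$\text{every sequence of heavy cells has a subsequence with regular conditional laws.}\tag{5}$$

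Until Section A.6, the law of $z$ is the equal mixture of two regular laws, possibly identical, and the label is arbitrary. Let $\theta\in\{1,2\}$ be the component and $g_\theta$ its profile. By the same conditioning argument, the information density of the mixture satisfies $|\iota(x)/k-g_\theta(x)|\le\varepsilon$ w.o.p.

**Lemma A.5.** *Let $x^*$ have $x_0^*>0$ and cost below the bound defining $\mathcal T$. Suppose that near $x^*$ we have $|2\partial_0g_\theta-\bar V_\theta|\le\rho$ a.e., for constants $\bar V_1,\bar V_2$. Then there are $\eta>0$ and a vector $a$ with $|a|\le1$, determined by $\mathcal O((x^*-\eta\mathbf 1)_+)$, with the following property. Uniformly over $|x-x^*|_\infty\le\eta$ and unit vectors $\omega$ determined by $\mathcal O(x)$, w.o.p.*
$$\big||z-a|^2-\bar V_\theta\big|\le2\rho,\qquad|\langle\omega,z-a\rangle|\le2\sqrt\rho .$$

*Proof.* Choose $\eta<x_0^*/3$ so that the hypothesis holds within distance $3\eta$. By continuity, it then holds for all difference quotients in $x_0$ there. So over a time interval of length $\eta k$ in this region, w.o.p. $\iota$ increases by $\frac12\eta k(\bar V_\theta\pm1.1\rho)$.

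For fixed concept counts and $m_t=\mathbb E_tz$, Girsanov's formula gives
$$d\iota=\tfrac12|z-m_t|^2dt+\langle z-m_t,d\beta_t\rangle .$$
For every $\varepsilon>0$, the martingale term contributes at most $\varepsilon k$ in absolute value w.o.p. Use the counts of $(x^*-\eta\mathbf 1)_+$, and let $a$ be the average of $m_t$ over $t/k\in[x_0^*-2\eta,x_0^*-\eta]$. By convexity, $|z-a|^2\le\bar V_\theta+2\rho$ w.o.p.

Next, let $a'$ be any bounded vector determined by $\mathcal O(x)$, and consider the next increment of $Y$ of length $\eta k$. The ratio of its density under drift $a'$ to its predictive density has mean one. The ratio is therefore at most $e^{\varepsilon k}$ w.o.p. So $\iota$ increases by at most
$$\tfrac12\eta k|z-a'|^2+\langle z-a',\beta_{(x_0+\eta)k}-\beta_{x_0k}\rangle+\varepsilon k .$$
It follows that $|z-a'|^2\ge\bar V_\theta-2\rho$ w.o.p. Taking $a'=a$ and $a'=a\pm2\sqrt\rho\,\omega$ completes the proof. ∎

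**From Lemma A.5 to thinness.** Put $\delta=2\sqrt\rho$, and condition the model on the overwhelming event $|\langle a,z-a\rangle|\le\delta$. This changes $\mathrm{Val}$ negligibly. Observations beyond those defining $a$ keep their law given $z$.

Now apply Lemma A.5 to a measurable $\omega$ that attains half of $\sup_\omega\mathbb P(|\langle\omega,z-a\rangle|>\delta\mid\mathcal O(x))$. Such an $\omega$ can be chosen from a countable dense set. By Markov's inequality, in the conditioned model,
$$\text{the posterior given }\mathcal O(x)\text{ is w.o.p. }(\delta,b)\text{-thin around }a,\text{ with }b\text{ negligible.}\tag{6}$$

Consider the open convex cone
$$\mathcal K=\{\nu:\ \nu_AJ_A^\perp(q)+\nu_BJ_B^\perp(q)+\nu_0>0\text{ for all }q\in[0,1]\}.$$
It contains $(1,0,0)$ and the *exchange direction* $\nu^*=(\gamma_1,-1,0)$. Let $V^+(x)$ and $V^-(x)$ be the essential upper and lower limits of $V$ at $x$.

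**Lemma A.6.** *For the profile of a regular sequence, $V^+(x')\le V^-(x)$ whenever $x,x'\in\mathcal T$ and $x'-x\in\mathcal K$.*

*Proof.* Let $x$ be an interior point at which $g$ is differentiable. By concavity in $x_0$ and continuity, Lemma A.5 applies with $\bar V=V(x)$ and any $\rho>0$. It gives $|a|^2=1-V(x)+O(\delta)$ w.o.p.

Removing posterior mass $s$ changes the information in one concept by at most $Ks$ plus the binary entropy of $s$. So (6) and Lemma A.3(a) show that one more $E$-concept near $x$ increases $I(z;\mathcal O)$ by
$$\Psi_E(1)-\Psi_E(1-V(x))+O(\sqrt\delta)+o(1).$$
Sum these increments over a short interval. Let $k\to\infty$, shrink the interval, and let $\rho\to0$. We obtain
$$\partial_Eg=\Psi_E(1)-\Psi_E(1-V)\quad\text{a.e., for }E\in\{A,B\}.$$

For $\nu\in\mathcal K$, this says that $\partial_\nu g=h_\nu(V)$, where $h_\nu$ is increasing by Lemma A.1(b). Since $V$ is nonincreasing in $x_0$, we have $\partial_\nu V=2\partial_0[h_\nu(V)]\le0$ in distributions. Hence $V(x')\le V(x)$ for almost every pair with $x'-x\in\mathcal K$. The claim follows because $\mathcal K$ is open. ∎

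### A.5 Exchanging concepts

Let $\Lambda(x)$ be the value of $\mathcal O(x)$ with its time extended to $t=x_0k+\sqrt k\,\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. The function $\Lambda$ is nondecreasing in each coordinate.

**Lemma A.7.** *There is $\rho>0$, independent of the laws, such that every $x^*$ satisfying the hypothesis of Lemma A.5 has a neighborhood with the following property. If $x$ and $x+s\nu^*$ lie in it and $s>0$, then $\Lambda(x)\le\Lambda(x+s\nu^*)+\mathrm{negl}$.*

*Proof.* Work in the conditioned model of (6). Compute $M,\Gamma,Z$ from the posterior, always with the same vector $a$. All three are bounded.

**First, we bound the higher-order term $Z$.** Fix the concept counts. By (1) and Itô's formula,
$$d\Gamma=\Theta\,d\tilde\beta_t-M\operatorname{Cov}_t(z,f)\,dt,\qquad \Theta=\mathbb E_t\big[(e_y-p)\otimes(f-\mathbb E_tf)\otimes(v-\mathbb E_tv)\big].$$
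By (2), $\|\operatorname{Cov}_t(z,f)\|_{\rm op}\le K\delta$ w.o.p. Hence
$$\mathbb E|\Theta|^2\le\tfrac{d}{dt}\mathbb E|\Gamma|^2+K\delta\,\mathbb E|\Gamma|^2+\mathrm{negl}.$$
Up to the order of tensor factors,
$$\operatorname{Cov}_t(e_y,f\otimes v)=\Theta+\Gamma\otimes\mathbb E_tv+\mathbb E_tf\otimes M.$$
So (2) gives $Z\le K|\Theta|^2+K\delta|\Gamma|^2$ w.o.p.

From now on, expectations include the random time $t$, which stays in the neighborhood w.o.p. By integration by parts, the mean of $\frac d{dt}\mathbb E|\Gamma|^2$ is at most $k^{-1/2}\mathbb E|\Gamma|^2$. Thus, for large $k$, $\mathbb EZ\le K\delta\,\mathbb E(|M|^2+Z)+\mathrm{negl}$. For small $\delta$ this gives
$$\mathbb EZ\le K\delta\,\mathbb E|M|^2+\mathrm{negl}.$$

Lemma A.3(b) and Cauchy–Schwarz now show that, for $E\in\{A,B\}$,
$$\big|\mathbb EG_E-\tfrac12\mathbb E\operatorname{tr}\big(U''(p)MF_E(a)M^\top\big)\big|\le K\delta^\kappa\,\mathbb E|M|^2+\mathrm{negl}.$$
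We have $\gamma_0F_A-F_B\succeq(\gamma_0-\gamma^*)\kappa_A^2I$ and $U''\succeq\kappa I$. So for a small enough fixed $\rho$, uniformly over nearby counts,
$$\gamma_0\,\mathbb EG_A\ge\mathbb EG_B-\mathrm{negl}.\tag{7}$$

**Second, we make the exchange.** Choose $0<\pi_0<\pi_B\le1$ such that $\pi_A:=\gamma_0\pi_B<\min(1,\gamma_1\pi_0)$. Start from the position $(x_A,x_B-s,x_0)$ and add $\lceil sk/\pi_0\rceil$ slots. An $E$-slot independently holds an $E$-concept with probability $\pi_E$, and is otherwise empty. If the neighborhood is small, all possible counts satisfy (7).

Turn B-slots into A-slots one at a time. Each change adds $\pi_A\mathbb EG_A-\pi_B\mathbb EG_B\ge-\mathrm{negl}$, where both gains are computed given the other slots.

Initially, w.o.p. there are at least as many B-concepts as at $x$. At the end, w.o.p. there are at most as many A-concepts as at $x+s\nu^*$. Summing the $O(k)$ changes proves the lemma. ∎

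**Proposition A.8.** *Consider an equal mixture of two laws regular on $\mathcal T(\gamma')$, with any label and either utility. If $\operatorname{cost}(x)<\gamma'$, then*
$$\mathrm{Val}\,\mathcal O(x)\le\mathrm{Val}\,\mathcal O(\gamma',0,0)+\mathrm{negl}.$$

*Proof.* Take $\rho$ from Lemma A.7. Call a position *bad* if $V_\theta^+-V_\theta^-\ge\rho$ there for some $\theta$. The bad set is closed. By Lemma A.6, a sequence of bad positions with successive differences in $\mathcal K$ has at most $2/\rho$ terms.

Start at $x+(0,0,\varepsilon)$ and move in direction $\nu^*$ until $x_B=0$. If the remaining segment contains a bad position, let $\hat x$ be the first. Stop at $\hat x-s\nu^*$ and jump by $(\varepsilon,0,0)$. Here $s=0$ if $\hat x$ is the current position. Otherwise $s>0$ is chosen so small that $(\varepsilon,0,0)-s\nu^*\in\mathcal K$. Then resume.

Successive positions $\hat x$ differ by elements of $\mathcal K$, so there are at most $2/\rho$ jumps. Motion along $\nu^*$ preserves cost. For small $\varepsilon$, the whole path therefore has cost below $\gamma'$.

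Jumps cannot decrease $\Lambda$. The rest of the path consists of finitely many compact segments without bad positions. Finitely many applications of Lemma A.7 cover them. At the endpoint $x_B=0$, and Lemma A.2 finishes the proof. ∎

### A.6 Removing the partition

Return to the arbitrary sequence of tasks. Write $\mathcal O_A=\mathcal O(\gamma,0,0)$ and $\mathcal O_B=\mathcal O(0,1,0)$. Let $z'$ be a fresh sample from the posterior of $z$ given $\mathcal O_A$.

**Lemma A.9.** *For every fixed $x\in\mathcal T(\gamma_2)$, $g_z(x)-g_{z'}(x)\to0$ in probability.*

*Proof.* Take a fine partition for $\mathcal T(\gamma)$ and fix $\varepsilon>0$. Consider any sequence of pairs of heavy cells containing points whose profiles at $x$ differ by at least $\varepsilon$.

These two cells can be distinguished from $\mathcal O(x)$ with negligible error. To see this, take likelihoods relative to $Q_0$ and Wiener measure. The log likelihood of the true $z$ is a sum of independent terms with exponential tails, and its law does not depend on $z$. Subtracting $\iota(x)$ gives the log marginal likelihood, which is observable. By Lemma A.4, thresholding it separates the cells.

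Pass to a subsequence as in (5). Apply Proposition A.8 to the equal mixture of the two conditional laws, with the cell as label and $U=|p|^2$. The value at $x$ is $1-\mathrm{negl}$, so the value of $\mathcal O_A$ is too. If $P_1,P_2$ are the densities of $\mathcal O_A$ in the two cells, then
$$\tfrac12\int\min(P_1,P_2)\le\int\frac{P_1P_2}{P_1+P_2}=1-\mathrm{Val}(\mathcal O_A)=\mathrm{negl}.$$

Every sequence of pairs has such a subsequence, so this bound is uniform over pairs. The probability that $z$ lies in the first cell and $z'$ in the second is at most $\int\min(P_1,P_2)$. Sum over at most $k^2$ pairs, and add $2/k$ for the cells that are not heavy. ∎

**Proof of Theorem 4.1, part 1.** For fixed $\eta>0$, take an $\eta$-net of $\mathcal T(\gamma_2)$. Let $\Pi(z)$ list the integers $\lfloor g_z(x)/\eta+s\rfloor$ over the net, with $s$ uniform on $[0,1]$.

Lemma A.9 gives $\mathbb P(\Pi(z)\ne\Pi(z'))\to0$. For each $k$, fix a value of $s$ that does at least as well as the average. Letting $\eta\to0$ slowly, we obtain a fine partition $\Pi$ for $\mathcal T(\gamma_2)$ whose cell can be guessed from $\mathcal O_A$ with error $o(1)$.

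The position $(0,1,0)$ has cost $\gamma_1<\gamma_2$. Apply Proposition A.8 inside the heavy cells, with the original label and $U=U_\epsilon$. By (5), the error is uniform over these cells. Averaging gives
$$\mathrm{Val}(\mathcal O_B,\Pi)\le\mathrm{Val}(\mathcal O_A,\Pi)+o(1).$$

The left side is at least $\mathrm{Acc}_B(k)$. The right side exceeds the Bayes accuracy of $(\mathcal O_A,\Pi)$ by at most $3\epsilon+o(1)$. Replacing $\Pi(z)$ by its guess loses $o(1)$ accuracy. Therefore
$$\mathrm{Acc}_B(k)\le\mathrm{Acc}_A(\lceil\gamma k\rceil)+3\epsilon+o(1).$$
Both $\epsilon$ and the sequence of tasks were arbitrary, so $\Delta(\gamma)=0$. ∎

## B Proof of Corollary 5.1

Put $S=1+\sigma^2-q$ and $\ell=q/S$, so that $\ell$ ranges over $[0,\sigma^{-2})$. Given $w$, the soft concept is $N(\langle w,m\rangle,S)$, and the hard concept is positive with probability $\Phi(\langle w,m\rangle/\sqrt S)$. Differentiating in $m$ gives
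$$J_B^\perp=\frac1S,\quad J_B^\parallel=\frac{1+2\ell}S,\quad J_A^\perp=\frac{\mu_0}S,\quad J_A^\parallel=\frac{(1+\ell)^2\mu_2}S,\qquad \mu_j=\mathbb E[\xi^j\chi(\sqrt\ell\,\xi)].$$

Owen's identity [22], which can be checked by differentiation, states that
$$\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+t^2)/2}}{1+t^2}\,dt .$$
Hence $-d\log\chi/d(x^2)=\frac12(1-\overline{t^2})$, where the average is weighted by the integrand. This average is largest at $x=0$, where it equals $4/\pi-1$. With $c_0=1-2/\pi>1/3$, we obtain
$$c_0\le-\frac{d\log\chi}{d(x^2)}\le\frac12,\qquad\chi(0)=\frac2\pi.\tag{8}$$

Monotone likelihood ratio comparison with Gaussian weights now gives $\mu_2/\mu_0\le(1+2c_0\ell)^{-1}$ and $\mu_4/\mu_2\ge3/(1+\ell)$. The first inequality shows that, for $\ell>0$,
$$\frac{J_B^\parallel/J_A^\parallel}{J_B^\perp/J_A^\perp}\ge\frac{(1+2\ell)(1+2c_0\ell)}{(1+\ell)^2}>1.$$
The second, together with (8), shows that
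$$\frac d{d\ell}\log\frac{J_B^\parallel}{J_A^\parallel}\ge\frac1{1+\ell}\Big(3c_0-\frac{2\ell}{1+2\ell}\Big)>0.$$

The ratio $J_B^\perp/J_A^\perp=1/\mu_0$ also increases strictly, starting from $\pi/2$. Both suprema are therefore the values at $\ell=\sigma^{-2}$. This proves the two formulas and the strict inequalities.

Finally, (8) gives $\frac2\pi e^{-x^2/2}\le\chi(x)\le\frac2\pi e^{-c_0x^2}$. At $\ell=\sigma^{-2}$ it follows that
$$\gamma^\perp\le\frac\pi2\sqrt{1+\ell},\qquad \frac\pi2\,\frac{(1+2\ell)(1+2c_0\ell)^{3/2}}{(1+\ell)^2}\le\gamma^*\le\frac\pi2\,\frac{1+2\ell}{\sqrt{1+\ell}}\le\pi\sqrt{1+\ell}.$$
Setting $\ell=1$ gives the numerical bounds in Section 5. ∎
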